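# Sharp Noise Thresholds for Learning from Noisy Examples, Assuming Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's distribution-independent model, the standard methods for coping with random classification noise work at every noise rate below $\frac12$. We show that noise tolerance is nevertheless not an all-or-nothing property. Assume that indistinguishability obfuscation and one-way functions exist. Then for every rational $\eta^*\in[0,\frac12)$ there is a class of concepts that is polynomially learnable at all noise rates up to $\eta^*$, and is not even weakly learnable at any larger constant rate. In both statements hypotheses may be arbitrary circuits. Under the same assumption we determine all implications between the noise processes that reverse negative and positive labels at constant rational rates $\eta_0$ and $\eta_1$. For two-sided processes, tolerating one always implies tolerating another exactly when the second has no larger value of $\eta_0\eta_1/((1-\eta_0)(1-\eta_1))$. The main tool is an unconditional construction of a very long code with biased bits that can be list-decoded efficiently from *every* set of a fixed polynomial number of positions.

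## 1 Introduction

Angluin and Laird [AL88] added *classification noise* to the learning model of Valiant [Val84]: each label is reversed independently with probability $\eta<\frac12$. Sakakibara [Sak90] adapted Occam algorithms to this noise. His results give partial tolerance in two respects. The dimension-based theorem needs a small noise rate. The application to unions of rectangles needs *restricted* noise, which reverses only negative labels, and he asks whether this restriction can be removed.

For geometric concepts in fixed dimension, learners that tolerate unrestricted noise are now known [BGM+98]. A general question remains. *Can partial noise tolerance always be upgraded?* If a class can be learned efficiently when 10% of the labels are reversed at random, can it be learned, with polynomially more examples and time, when 11% are?

The known results suggest that it can. Statistically, a change of constant rate has little effect on the sample size [AL88]. Statistical query algorithms [Kea98] tolerate all rates below $\frac12$. The algorithm of Blum, Kalai and Wasserman [BKW03] for short parities goes beyond statistical queries, and it also tolerates all constant rates. General parities are conjectured to tolerate no positive constant rate. A learner that tolerates all symmetric rates also tolerates class-dependent rates [RDM06]. Cryptographic limits are known for black-box boosting under noise [KS05], and for two kinds of adversarial noise on a fixed distribution [BHMS25]. To our knowledge, no class has been shown, under any standard assumption, to be learnable at one positive constant rate of classification noise and hard at another.

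The closest earlier work is on wiretap coding, where a message must be readable through one noisy channel and hidden through a worse one. Ishai, Korb, Lou and Sahai [IKLS22] obfuscate a program that releases the message when it is shown a good enough copy of a secret string. Ishai, Jain, Lou, Sahai and Zhandry [IJL+23] base this on indistinguishability obfuscation, using list decoding and a code offset in the manner of [JW99]. We use both ideas. In wiretap coding, however, both parties see the same number of symbols. In learning, the party with the worse channel may draw any polynomial number of examples, far more than the size of the program. Moreover, every sufficiently large set of examples must work for the party with the better channel. A separate code offset for each such set would reveal the labels. Our solution is to make *the noise itself* a codeword, of a code that can be decoded from any such set.

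This paper makes three contributions, assuming indistinguishability obfuscation and one-way functions. Every rational $\eta^*\in[0,\frac12)$ is the exact noise threshold of some class (Theorem 1). Tolerance of restricted noise does not imply tolerance of any constant rate of noise on the other side (Theorem 2). Finally, rejection sampling accounts for every general implication between constant-rate label noise processes, which gives a complete classification of them (Theorem 3).

## 2 Polynomial Learnability

Instances are binary strings and labels are $0$ and $1$. A class of concepts comes with an encoding under which a concept can be evaluated in polynomial time. The parameter $n$ bounds the length of the instances and the size of the target concept. Instances are drawn independently from an unknown distribution $P$. A hypothesis is a Boolean circuit, and its *error* is the probability under $P$ that it differs from the target. Unlike [Sak90], we do not require the hypothesis to belong to the class.

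A *noise process* is a pair $V=(\eta_0,\eta_1)$ of nonnegative rationals with $\eta_0+\eta_1<1$. It reverses a true label $b$ with probability $\eta_b$, independently for each example. Classification noise of rate $\eta$ is $(\eta,\eta)$, and restricted noise is $(\eta,0)$.

> A class is *polynomially learnable under $V$* if some algorithm, given $n,\epsilon,\delta$ and examples with noise $V$,
>
> 1. produces a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$, for every target and every $P$, and
> 2. runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.
>
> The class is *weakly learnable under $V$* if error at most $\frac12-1/p(n)$ can be achieved with probability at least $\frac23$ in time $p(n)$, for some polynomial $p$.

The algorithm and the polynomials may depend on $V$. We ignore the exponentially small errors that arise in simulating biased coins.

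## 3 Obfuscation and Biased Codes

**Cryptographic assumption** Let $\lambda$ be a security parameter. We write $X\approx X'$ if every family of polynomial-size circuits distinguishes $X$ from $X'$ with advantage $\lambda^{-\omega(1)}$.

> An *indistinguishability obfuscator* [BGI+12] is a randomized polynomial-time map $\mathcal O$ from pairs $(1^\lambda,C)$, with $C$ a circuit, to circuits, such that
>
> 1. $\mathcal O(1^\lambda,C)$ always computes the same function as $C$, and
> 2. $\mathcal O(1^\lambda,C)\approx\mathcal O(1^\lambda,C')$ whenever $C$ and $C'$ have the same polynomial size and compute the same function.
>
> *Assumption A.* There exist an indistinguishability obfuscator and a one-way function, both secure against polynomial-size circuits.

Such obfuscators have been built from well-studied assumptions [JLS21]. We use two known consequences of Assumption A.

*Puncturable pseudorandom functions* (see [BW13, SW14]). For any polynomial output length there is a pseudorandom function $F_K$ on $\{0,1\}^\lambda$ with the following property. For each fixed $x$ one can derive a punctured key $K\{x\}$ that evaluates $F_K$ everywhere except at $x$, and $F_K(x)$ is indistinguishable from uniform given $K\{x\}$. Shorter inputs are padded with zeros.

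*Hidden checks.* For uniform $z\in\{0,1\}^\lambda$ one can sample a polynomial-size circuit $\mathrm{Chk}$ that accepts exactly $z$, and $\mathrm{Chk}\approx\mathrm{Chk}_0$ for a random circuit $\mathrm{Chk}_0$ that accepts nothing. Both acceptance properties hold except with negligible probability. Indeed, Assumption A yields a keyed family of injective one-way functions $f$ [BPW16]. Choose $r$ uniformly and hardwire $f(z)$, $r$ and the bit $\langle r,z\rangle \bmod 2$. Accept an input if it gives the same image and the same bit. To obtain $\mathrm{Chk}_0$, reverse the hardwired bit. The two circuits are indistinguishable by the Goldreich–Levin theorem [GL89].

**A code that imitates noise** Each position $x$ of our code has a random string $g_x$, and a message $z$ is encoded there by one biased bit $E(g_x,z)$. The decoder must succeed on every set of $m$ positions. This includes sets on which the codeword is identically zero, where only the choice of the positions carries information about $z$. The following lemma is unconditional.

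**Lemma 1** *Fix $0\le\alpha<\beta<\frac12$. For all large $\lambda$ there are polynomially bounded integers $L,m\ge\lambda$, a number $\rho_\lambda\le\beta$, and polynomial-size circuits $E$ and $\mathrm{Dec}$ with the following properties.*

1. *For every $z\in\{0,1\}^\lambda$ and a uniform $L$-bit string $g$, the bit $E(g,z)$ equals $1$ with probability $\rho_\lambda$.*
2. *Let $|X|\le2^\lambda$, and let $(g_x)_{x\in X}$ be uniform and $m$-wise independent. With probability at least $1-2^{-\lambda}$, the following holds for all $z$, all distinct $x_1,\dots,x_m\in X$ and all $w\in\{0,1\}^m$. If $w_i\ne E(g_{x_i},z)$ for at most $\alpha m$ indices $i$, then $z$ is in the list $\mathrm{Dec}(g_{x_1},\dots,g_{x_m},w)$.*

*Proof.* *Parameters.* Let $G$ be a standard Gaussian. Choose a rational $\theta$ with $\rho=\Pr[G\ge\theta]\in(\alpha,\beta)$, and put $\gamma=(\rho-\alpha)/3$. There are constants $j\ge1$ and $\delta_0\in(0,1)$ such that every finitely supported random variable $t$ satisfies
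$$
\max_{1\le d\le j}\bigl|\mathbb E t^d-\mathbb E G^d\bigr|\le\delta_0
\quad\Longrightarrow\quad
\bigl|\Pr[t\ge\theta]-\rho\bigr|\le\gamma. \tag{1}
$$
Otherwise some sequence would converge to $G$ in all moments but not in distribution, contrary to the method of moments. Put
$$
\delta_1=\frac{\delta_0}{2j\cdot j!},\qquad B=2(8\lambda)^{j/2}+2,\qquad \kappa=\frac{\delta_1}{B}.
$$
Let $q$ be the least power of two that is at least $256\lambda/\kappa^6$. Put $L=q^2$, $D=L^j$ and $m=\lceil D^2/\gamma\rceil$. All of these are polynomially bounded in $\lambda$.

*Encoding.* Regard $g$ as a map $\mathbb F_q^2\to\{\pm1\}$. Let $S_z\subset\mathbb F_q^2$ be the graph of the polynomial of degree less than $\lambda$ whose coefficients are the bits of $z$. Define
$$
t(g,z)=q^{-1/2}\sum_{a\in S_z}g(a),\qquad E(g,z)=\mathbf 1[t(g,z)\ge\theta].
$$
Since $|S_z|=q$, the probability $\rho_\lambda$ does not depend on $z$. It tends to $\rho$ by the central limit theorem. This proves property 1.

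*A bound for all large sets of positions.* For $J\subseteq\mathbb F_q^2$ write $g^J=\prod_{a\in J}g(a)$. For $T\subseteq X$ and $1\le r\le j$, let $u_{T,r}$ be the vector indexed by the $r$-element sets $J$, with entries $|T|^{-1}\sum_{x\in T}g_x^J$. Its dimension is at most $D$. We claim that with probability at least $1-2^{-\lambda}$,
$$
\|u_{T,r}\|_2\le B\qquad\text{for all } 1\le r\le j \text{ and all } T \text{ with } |T|\ge\gamma m. \tag{2}
$$

For each $r$ take a $\frac12$-net of the unit sphere, of size at most $5^D$. A vector $p$ in the net defines a polynomial $p(g)=\sum_Jp_Jg^J$ with $\mathbb E\,p(g)^2=1$ and $|p(g)|\le\sqrt D$. For a polynomial of degree at most $j$ and unit second moment on the uniform cube, the hypercontractive tail bound [OD14, Theorem 9.23] states
$$
\Pr[|p(g)|\ge s]\le\exp\bigl(-j s^{2/j}/(2e)\bigr)\qquad\text{for } s\ge(2e)^{j/2}.
$$
For $s=(8\lambda)^{j/2}$ this is at most $2^{-2\lambda}$. By $D$-wise independence, the probability that $|p(g_x)|\ge s$ at $D$ or more positions is at most $|X|^D2^{-2\lambda D}\le2^{-\lambda D}$. Summing over the nets gives at most $j5^D2^{-\lambda D}\le2^{-\lambda}$ for large $\lambda$.

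Outside this event, every net vector satisfies
$$
\langle p,u_{T,r}\rangle\le s+D^{3/2}/|T|\le s+1.
$$
The norm of a vector is at most twice its largest inner product with the net. This proves (2), which we assume from now on.

*Finding a correlation.* Fix $z$, $x_1,\dots,x_m$ and $w$ as in property 2, and let $T_b=\{x_i:w_i=b\}$. We claim that some $T\in\{T_0,T_1\}$ has at least $\gamma m$ elements and a density of ones of $E(g_x,z)$ that differs from $\rho$ by more than $\gamma$.

Suppose not. Since $\rho<\frac12$, the word $w$ is then wrong on at least a fraction $\rho-\gamma$ of each $T_b$ with $|T_b|\ge\gamma m$. These sets cover at least $(1-\gamma)m$ positions. So $w$ has at least $(\rho-2\gamma)m>\alpha m$ errors, a contradiction.

Fix such a $T$, and let $\mathbb E_T$ denote the average over $g=g_x$ with $x\in T$. By (1), some $d\le j$ has $|\mathbb E_T\,t(g,z)^d-\mathbb E G^d|>\delta_0$. Expand
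$$
t(g,z)^d=\sum_{r=0}^d A_{d,r}\,\sigma_r(g),\qquad
\sigma_r(g)=q^{-r/2}\sum_{J\subseteq S_z,\ |J|=r}g^J .
$$
A $d$-tuple whose elements of odd multiplicity form a given $r$-element set consists of that set and $(d-r)/2$ pairs. There are at most $d!\,q^{(d-r)/2}$ such tuples, so $0\le A_{d,r}\le d!$. The constant $A_{d,0}$ is the $d$-th moment of $t(g,z)$ for uniform $g$. For large $\lambda$ it is within $\delta_0/2$ of $\mathbb E G^d$. Hence $|\mathbb E_T\sigma_r|\ge\delta_1$ for some $1\le r\le j$.

For an $(r-1)$-element set $I\subseteq\mathbb F_q^2$, define $v_I(a)=u_{T,r}(I\cup\{a\})$ for $a\notin I$, and $v_I(a)=0$ for $a\in I$. Then
$$
\Bigl|\sum_{I\subseteq S_z}\sum_{a\in S_z}v_I(a)\Bigr|
=r\,q^{r/2}\,|\mathbb E_T\sigma_r|\ge r\delta_1q^{r/2}.
$$
By Cauchy–Schwarz and (2),
$$
\sum_{I\subseteq S_z}\|v_I\|_2\le q^{(r-1)/2}\sqrt r\,B .
$$
Therefore some nonzero $v=v_I$ satisfies
$$
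\Bigl|\sum_{a\in S_z}v(a)\Bigr|\ge\kappa\sqrt q\,\|v\|_2. \tag{3}
$$

*Decoding.* Let $\Lambda=\{a:|v(a)|\ge\kappa\|v\|_2/(2\sqrt q)\}$. Then $|\Lambda|\le4q/\kappa^2$. The points of $S_z\setminus\Lambda$ contribute at most half of the right side of (3). By Cauchy–Schwarz and the choice of $q$,
$$
|S_z\cap\Lambda|\ge\kappa^2q/4\ge2\sqrt{\lambda|\Lambda|}.
$$
The algorithm of Guruswami and Sudan [GS99] lists, in polynomial time, all polynomials of degree less than $\lambda$ that pass through more than $\sqrt{\lambda|\Lambda|}$ points of a given set $\Lambda\subseteq\mathbb F_q^2$. It therefore finds $z$.

The circuit $\mathrm{Dec}$ tries both sets $T_b$, every $r\le j$, and each of the at most $D$ sets $I$. It outputs the union of the resulting lists. □

## 4 Noise Thresholds

**Locked concepts** Let $c:\{0,1\}^\ell\to\{0,1\}$ be a circuit, and let $m\ge1$ and $\tau\ge0$ be integers. We define two circuits, called *locks*. Each takes a block $(x_1,y_1),\dots,(x_m,y_m)$ and one more point $x$. It outputs $c(x)$ if the block *opens* it, and $0$ otherwise.

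> A block opens the *two-sided lock* if the $x_i$ are distinct and $y_i\ne c(x_i)$ for at most $\tau$ indices $i$.
>
> A block opens the *one-sided lock* if the $x_i$ are distinct and $y_i=c(x_i)=0$ for all $i$.

A *locked concept* is described by $c$, the parameters $\ell,m,\tau,\lambda,S$ in unary, and a string $\omega$ of coins. Let $\Pi$ be the result of obfuscating the lock, padded to size $S$, with security parameter $\lambda$ and coins $\omega$. The *tag* of the concept is $\pi=(1^\ell,1^m,\Pi)$. The concept gives the label $c(x)$ to each instance $(\pi,x)$ with $x\in\{0,1\}^\ell$, and the label $0$ to every other string. It can be evaluated in polynomial time from its description.

Let $H(\eta^*)$ be the class of concepts with a two-sided lock and $\tau=\lceil\eta^*m\rceil$. Let $H_0$ be the class of concepts with a one-sided lock.

The next lemma says that the tag reveals nothing when the noise is too strong. It is essential that the size bound $n(\lambda)$ is fixed before $\ell$ is chosen.

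**Lemma 2** *Suppose that Assumption A holds, and let $0\le\eta^*<\eta<\frac12$. There are a polynomial $n(\lambda)$ and numbers $\rho_\lambda\le\eta$ for which the following holds in each of the two cases*
$$
H=H(\eta^*),\ \ V_\lambda=(\rho_\lambda,\rho_\lambda)
\qquad\text{and}\qquad
H=H_0,\ \ V_\lambda=\Bigl(0,\frac{\rho_\lambda}{1+\rho_\lambda}\Bigr).
$$
*For every $\ell=O(\log\lambda)$ and all large $\lambda$ there is a random concept of $H$, with tag $\pi$ and circuit $c$ on $\{0,1\}^\ell$, whose size and instance length are at most $n(\lambda)$, such that*
$$
(\pi,Y)\approx(\pi_0,U).
$$
*Here $Y$ is the truth table of $c$ with the noise $V_\lambda$ applied independently to each entry, $\pi_0$ is a random tag, and $U$ is a uniform table independent of $\pi_0$.*

*Proof.* Apply Lemma 1 with $\eta^*<\alpha<\beta=\eta$. For large $\lambda$ we have $\tau=\lceil\eta^*m\rceil\le\alpha m$. Put $\phi(y,e)=y\oplus e$ in the two-sided case and $\phi(y,e)=y\vee e$ in the one-sided case.

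Let $y$ be a uniform bit and $e$ an independent bit of mean $\rho_\lambda$. Let $\mu$ be the law of the pair $(\phi(y,e),y)$. In both cases, the second coordinate given the first is distributed as a copy of the first with noise $V_\lambda$.

Identify $\{0,1\}^\ell$ with $\{0,\dots,N-1\}$, where $N=2^\ell$ is polynomial in $\lambda$. Choose independently:

- a uniform $z\in\{0,1\}^\lambda$;
- an $m$-wise independent function $\psi:\{0,1\}^\ell\to\{0,1\}^L$, given by a random polynomial of degree less than $m$ over $\mathbb F_{2^L}$;
- keys $K,K'$ of a puncturable pseudorandom function with $1+L$ output bits.

For either key write $F_K(x)=(y_K(x),s_K(x))$, and define
$$
g^K_x=s_K(x)\oplus\psi(x),\qquad c_K(x)=\phi\bigl(y_K(x),E(g^K_x,z)\bigr).
$$
Our random concept has $c=c_K$ and uniform coins $\omega$. Every circuit obfuscated below has size bounded by one polynomial $S(\lambda)$, valid for all $\ell\le\lambda$, and we pad them all to that size. This determines $n(\lambda)$. We now change the pair $(\Pi,Y)$ in three steps.

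*Step 1: the noise becomes a codeword.* We use punctured programs [SW14] one input at a time, as in [CLTV15]. For $0\le i\le N$, experiment $i$ obfuscates the lock of a circuit $c$ and forms $Y$ as follows.

- For $x<i$, we set $c(x)=c_{K'}(x)$ and $Y(x)=y_{K'}(x)$.
- For $x\ge i$, we set $c(x)=c_K(x)$, and $Y(x)$ is a fresh noisy copy of $c(x)$.

Experiment $0$ is the one in the statement.

To compare experiments $i$ and $i+1$, rewrite the circuit $c$ in each so that it uses $K\{i\}$ and $K'\{i\}$ away from $i$, and a hardwired bit at $i$. The function of the lock is unchanged, so its obfuscation is indistinguishable from the original one. Next replace $F_K(i)$ and $F_{K'}(i)$ by uniform strings, which is indistinguishable given the punctured keys.

In both modified experiments the pair $(c(i),Y(i))$ has law $\mu$ and is independent of $z$, $\psi$, the punctured keys and the other entries of $Y$. This uses property 1 of Lemma 1. Everything else is computed in the same way in both, so they are identically distributed. Since $N$ is polynomial, experiments $0$ and $N$ are indistinguishable.

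We have reached the lock of $c_{K'}$ together with the table $Y=y_{K'}$. This table does not depend on $z$.

*Step 2: the lock recovers $z$ from its input.* Let $\mathrm{Chk}$ be a hidden check for $z$. Consider the following circuit, which contains $K'$, $\psi$ and $\mathrm{Chk}$ but not $z$.

1. If the $x_i$ are not distinct, output $0$.
2. Put $w_i=y_i\oplus y_{K'}(x_i)$ in the two-sided case and $w_i=0$ in the one-sided case. Compute the list $\mathrm{Dec}(g^{K'}_{x_1},\dots,g^{K'}_{x_m},w)$.
3. If $\mathrm{Chk}$ accepts a member $z'$ of the list, evaluate the lock of $c_{K'}$ with $z'$ in place of $z$. Otherwise output $0$.

For each fixed $K'$, the strings $g^{K'}_x$ are uniform and $m$-wise independent. So, except with negligible probability, the conclusion of property 2 of Lemma 1 holds and $\mathrm{Chk}$ accepts exactly $z$. In that event the new circuit computes the same function as the lock, as we now verify.

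Suppose that a block opens the lock. In the two-sided case, $w_i\ne E(g^{K'}_{x_i},z)$ exactly when $y_i\ne c_{K'}(x_i)$, and this happens at most $\tau\le\alpha m$ times. In the one-sided case, $c_{K'}(x_i)=0$ forces $E(g^{K'}_{x_i},z)=0=w_i$ for all $i$. In either case the list contains $z$, and the two circuits agree. If the block does not open the lock, both circuits output $0$, whether or not $z$ is found.

We may therefore obfuscate the new circuit instead of the lock.

*Step 3: the lock disappears.* The pair $(\Pi,Y)$ now depends on $z$ only through $\mathrm{Chk}$. Replace $\mathrm{Chk}$ by $\mathrm{Chk}_0$. Except with negligible probability the circuit is then identically zero, so we may obfuscate a fixed zero circuit instead. The key $K'$ now occurs only in $Y=y_{K'}$, which is indistinguishable from a uniform table. □

**Classification noise** We can now locate the threshold of $H(\eta^*)$.

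**Theorem 1** *Suppose that Assumption A holds, and let $\eta^*\in[0,\frac12)$ be rational.*

1. *The class $H(\eta^*)$ is polynomially learnable under classification noise of every rate $\eta\le\eta^*$. One algorithm serves for all these rates. It also works if the rate varies with the instance and stays at most $\eta^*$.*
2. *The class $H(\eta^*)$ is not weakly learnable under classification noise of any constant rate $\eta\in(\eta^*,\frac12)$.*

*Proof.* *Part 1.* Put
$$
\epsilon'=\epsilon(1-2\eta^*)/4,\qquad R=\lceil\log_2(4/\delta)\rceil,\qquad \nu=\epsilon'/(2Rn).
$$
The algorithm draws $M$ examples, where $M$ is a sufficiently large constant times $\nu^{-1}(1-2\eta^*)^{-2}\ln(4/(\nu\delta))$. It forms a list of candidates. One is the zero hypothesis. For each well-formed tag $(1^\ell,1^m,\Pi)$ in the sample it adds the following, all of which output $0$ on instances without that tag.

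- The *table* outputs the majority label on each observed instance with that tag, and $0$ on unobserved ones.
- Take the first occurrence of each distinct instance with that tag, and divide these examples in order into blocks of $m$. Each complete block gives the candidate $x\mapsto\Pi(\text{block},x)$.

We show that, with probability at least $1-\delta/2$, some candidate has error at most $\epsilon'$. Call an instance with the true tag *heavy* if its probability is at least $\nu$, and *light* otherwise.

Suppose that the light instances have total probability at least $\epsilon'$. As long as fewer than $Rm$ distinct instances with the true tag have appeared, the next example is a new one with probability at least $\epsilon'-Rm\nu\ge\epsilon'/2$. By a Chernoff bound we obtain $R$ complete blocks with probability at least $1-\delta/4$.

Condition on the sequence of instances. The numbers of reversed labels in the blocks are independent, and each is stochastically dominated by a binomial variable with parameters $m$ and $\eta^*$. That variable is at most $\lceil\eta^*m\rceil$ with probability at least $\frac12$ [KB80]. Hence some block opens the lock with probability at least $1-\delta/4$, and its candidate equals the target.

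Suppose instead that the light instances have total probability less than $\epsilon'$. If there is no heavy instance, the zero hypothesis suffices. Otherwise, by Chernoff bounds, with probability at least $1-\delta/2$ each of the at most $1/\nu$ heavy instances appears at least $\nu M/2$ times and has the correct majority label. The table then errs only on light instances.

Finally, use fresh examples to estimate, within $\epsilon'$ and with overall confidence $1-\delta/2$, each candidate's probability of disagreeing with a noisy label. Output the best candidate. The disagreement probability of a hypothesis exceeds that of the target by at most its error, and by at least $1-2\eta^*$ times its error. So the output has error at most $3\epsilon'/(1-2\eta^*)\le\epsilon$.

*Part 2.* Suppose that a weak learner exists at rate $\eta$, with polynomial $p$. Take $n=n(\lambda)$ and $\rho_\lambda$ from Lemma 2, and put
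$$
M=p(n),\qquad \xi=\frac{1-2\eta}{2p(n)},\qquad M'=\lceil3/\xi^2\rceil,\qquad \ell=\bigl\lceil\log_2\bigl(100(M+M')^2\bigr)\bigr\rceil .
$$
Then $\ell=O(\log\lambda)$.

Given $(\pi,Y)$, a distinguisher draws $M+M'$ uniform points $x\in\{0,1\}^\ell$ and forms the examples $((\pi,x),Y(x))$. In the first $M$ examples it reverses each label once more with probability $(\eta-\rho_\lambda)/(1-2\rho_\lambda)$. It runs the learner on these examples for $p(n)$ steps. It accepts if the learner returns a hypothesis that agrees with at least a fraction $\frac12+\xi$ of the other $M'$ labels.

The points are all distinct with probability at least $0.99$. For the pair $(\pi,Y)$ of Lemma 2, the examples are therefore within statistical distance $0.01$ of independent noisy examples under the uniform distribution on the instances $(\pi,x)$. The first $M$ have noise rate $\eta$, and the others have rate $\rho_\lambda$. On independent examples the learner returns, with probability at least $\frac23$, a hypothesis that agrees with a test label with probability at least $\frac12+2\xi$. By Hoeffding's inequality the distinguisher accepts with probability at least $\frac23-0.02$.

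For the pair $(\pi_0,U)$ and distinct points, the test labels are uniform and independent of the hypothesis. The distinguisher then accepts with probability at most $0.02$. This contradicts Lemma 2. □

**Restricted classification noise** The one-sided lock separates the two directions of noise.

**Theorem 2** *Suppose that Assumption A holds. The class $H_0$ is polynomially learnable under every noise process $(\eta_0,0)$. It is not polynomially learnable under any noise process $(0,\eta_1)$ with $\eta_1>0$.*

*Proof.* Under $(\eta_0,0)$, a reported label $0$ is always correct. Put $\epsilon'=\epsilon/4$ and $\nu=\epsilon'/(2n)$, and define heavy and light instances as before. Draw a sufficiently large polynomial sample. Besides the zero hypothesis, form two candidates for each observed tag, both equal to $0$ outside that tag.

- The first outputs $0$ on the instances with that tag that were ever reported as $0$, and $1$ on the other instances with that tag.
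- The second is $x\mapsto\Pi(\text{block},x)$, for a block of $m$ distinct instances with that tag reported as $0$, if there is such a block.

Suppose that the light negative instances have total probability at least $\epsilon'$. Until a block is complete, each example extends it with probability at least $(1-\eta_0)\epsilon'/2$. So with high probability the second candidate exists, and it equals the target.

Suppose instead that they have total probability less than $\epsilon'$. If the true tag has probability at most $\epsilon'$, the zero hypothesis suffices. Otherwise, with high probability the tag appears and every heavy negative instance is reported as $0$ at least once. The first candidate then has error at most $\epsilon'$.

For a reported label $y$, the value $\hat y=(y-\eta_0)/(1-\eta_0)$ is an unbiased estimate of the true label. The error of a hypothesis $h$ is therefore $\mathbb E[h+\hat y-2h\hat y]$. Estimating this within $\epsilon'$ on fresh examples selects a candidate of error at most $\epsilon$. The sample sizes can be chosen so that the total failure probability is at most $\delta$.

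For the second statement, apply the one-sided case of Lemma 2 with $\eta^*=0$ and $\eta=\min(\eta_1,\frac14)$. We can turn the noise $V_\lambda$ into $(0,\eta_1)$ by changing each reported $1$ to $0$ with a suitable probability. A learner run with $\epsilon=\frac18$ and $\delta=\frac13$ would return, with probability at least $\frac23$, a hypothesis that agrees with a $V_\lambda$-noisy label with probability at least $\frac58$. The distinguisher from Theorem 1, with $\xi=\frac1{16}$ and with $M$ equal to this learner's time bound, again contradicts Lemma 2. □

**Application: comparing all noise processes** For $V=(\eta_0,\eta_1)$ define the odds ratio
$$
\Delta(V)=\frac{\eta_0\eta_1}{(1-\eta_0)(1-\eta_1)}\in[0,1).
$$

> A process $V$ is *no worse than* a process $W$, written $V\preceq W$, if either
>
> 1. $\Delta(W)>0$ and $\Delta(V)\le\Delta(W)$, or
> 2. $\Delta(W)=0$ and each rate that is zero in $W$ is also zero in $V$.

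The noiseless process is at the bottom of this order. Above it are the two kinds of restricted noise, which are incomparable and within which the rate does not matter. Above both is the chain of two-sided processes, ordered by $\Delta$.

**Theorem 3** *Let $V$ and $W$ be noise processes.*

1. *If $V\preceq W$, every class polynomially learnable under $W$ is polynomially learnable under $V$. This needs no assumption.*
2. *If $V\not\preceq W$ and Assumption A holds, some class is polynomially learnable under $W$ but not under $V$.*

*Proof.* *Part 1.* We discard and relabel examples at random, a device also used in [KS05]. For $V=(\eta_0,\eta_1)$ put $a=\eta_0/(1-\eta_1)$ and $b=\eta_1/(1-\eta_0)$, so that $\Delta(V)=ab$. Define $a'$ and $b'$ likewise for $W$. In both cases of the definition of $V\preceq W$, there is a rational $t>0$ with $a\le ta'$ and $tb\le b'$.

Write $V(y\mid c)$ for the probability that the true label $c$ is reported as $y$. The two vectors $(V(y\mid0),V(y\mid1))$, for $y=0,1$, are positive multiples of $(1,b)$ and $(a,1)$. They generate the cone
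$$
\{(u_0,u_1)\ge0:\ u_0\ge au_1,\ u_1\ge bu_0\}.
$$
The two vectors $(tW(y'\mid0),W(y'\mid1))$ are positive multiples of $(t,b')$ and $(ta',1)$. They lie in this cone, by the choice of $t$ and because $a'b'<1$. Hence there are rationals $A(y,y')\ge0$ and $k>0$ such that
$$
\sum_yV(y\mid c)\,A(y,y')=k\,t^{1-c}\,W(y'\mid c)\qquad\text{for } c,y'\in\{0,1\}.
$$
By scaling $A$ and $k$ we may assume that $\sum_{y'}A(y,y')\le1$ for each $y$.

Given an example reported as $y$, relabel it as $y'$ with probability $A(y,y')$, and discard it with the remaining probability. A constant fraction of the examples survive. They have noise exactly $W$, and their instances follow a distribution $P'$ obtained from $P$ by giving negative instances relative weight $t$. Since $P\le\max(t,1/t)\,P'$ pointwise, it suffices to run the learner for $W$ with error parameter $\epsilon/\max(t,1/t)$.

*Part 2.* Suppose first that $\Delta(V)>\Delta(W)$. Choose rationals $0<\eta^*<\eta<\frac12$ with
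$$
\Delta(W)\le\Delta(\eta^*,\eta^*)<\Delta(\eta,\eta)\le\Delta(V).
$$
By Theorem 1 and Part 1, $H(\eta^*)$ is polynomially learnable under $W$. If it were polynomially learnable under $V$, Part 1 would make it so under $(\eta,\eta)$, contrary to Theorem 1.

In the remaining case $\Delta(V)=\Delta(W)=0$, and some rate is zero in $W$ and positive in $V$. After exchanging the two labels if necessary, $W=(\eta_0,0)$ and $V=(0,\eta_1)$ with $\eta_1>0$. Theorem 2 gives the required class. □

For example, let $V$ reverse 1% of the negative labels and 40% of the positive labels. Every class learnable under classification noise of rate 7.6% is learnable under $V$. Under Assumption A, some class learnable at rate 7.5% is not.

## 5 Concluding Remarks

Assuming indistinguishability obfuscation and one-way functions, we have shown that efficient learnability can end at any prescribed rational rate of classification noise below $\frac12$. We have also found exactly when tolerance of one constant-rate noise process implies tolerance of another. In particular, under this assumption no general theorem upgrades tolerance of a small constant rate, or of restricted noise, to tolerance of all classification noise.

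Some hardness assumption is necessary. If $\mathrm P=\mathrm{NP}$, disagreements can be minimized in polynomial time for our classes, and they are then learnable at every rate below $\frac12$ [AL88]. The obfuscator of [JLS21] itself relies on a variant of learning parity with noise. The case $\eta^*=0$ is therefore not independent evidence that noise makes learning hard, and the main content of Theorem 1 is the threshold at a positive rate.

Two questions remain. Can a positive threshold be obtained without obfuscation, for example from learning with errors alone? Our classes were built for the purpose; does any natural class of concepts have a threshold strictly between $0$ and $\frac12$?
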